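\documentclass[reqno,a4paper,11pt]{amsart}

\usepackage{amsmath,amsfonts,amssymb}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\sqrt{-1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fp}{\mathfrak{p}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Rep}{Re}
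\DeclareMathOperator{\Imp}{Im}

\begin{document}

\title[The real radical of three quadrics]
{The real radical of three quadrics can need generators
of doubly exponential degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sekiguchi, Takenawa and Waki regularize the semidefinite relaxations of a
polynomial optimization problem by imposing generators of the vanishing ideal
of the feasible set as constraints. We show that such generators can need
degree $2^{2^{cn^{1/3}}}$, with a constant $c>0$, for the zero set in $\R^n$ of
only three quadratic forms with real coefficients. These forms generate a prime
ideal over $\C$. The number three is optimal: for two quadratic equations the
vanishing ideal is always generated in degree at most two. In our examples,
no additional constraints of lower degree in the same variables can make
every feasible dual relaxation attain its optimal value. With four quadratic
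equations we obtain a doubly exponential lower bound with integer coefficients.
\end{abstract}

\maketitle

\section{Introduction}

Let $f,g_i,h_j$ belong to $\R[x]=\R[x_1,\ldots,x_n]$, and consider the
Polynomial Optimization Problem (POP)
\begin{align}
 \text{minimize } & f(x)\nonumber\\
 \text{subject to } & g_i(x)\geq0,\ i=1,\ldots,\ell;\label{pop}\\
 & h_j(x)=0,\ j=1,\ldots,m.\nonumber
\end{align}
We write $K$ for its feasible set, $I$ for the ideal generated by the $h_j$,
$\cV(I)$ for the real zero set of $I$, and $\cI(K)$ for the ideal of all
polynomials vanishing on $K$. The ideal $\cI(\cV(I))$ is the real radical of $I$.

Put $g_0=1$. Let $M_k$ be the cone of the polynomials
$\sum_{i=0}^\ell\sigma_ig_i+\sum_{j=1}^m r_jh_j$ in which the $\sigma_i$ are
sums of squares, the $r_j$ are arbitrary, and each term has degree at most $k$.
Let $M=\bigcup_kM_k$. The SemiDefinite Programming (SDP) relaxations of
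Lasserre \cite{Las} are
\begin{align*}
(\cP_k)\quad & \inf\{L(f)\mid L \text{ linear},\ L(1)=1,\
 L\geq 0\text{ on }M_k\},\\
(\cD_k)\quad & \sup\{q\in\R\mid f-q\in M_k\}.
\end{align*}
When $K\neq\emptyset$ and $M_k$ is closed, the two values agree, and
$(\cD_k)$ has an optimal solution as soon as it is feasible.
Marshall \cite{Mar} studied this duality under the assumption
$\cI(K)\subset M$. Sekiguchi, Takenawa and Waki \cite{STW} derived
closedness of $M_k$ from the stronger assumption $\cI(K)=I$.\footnote{Their
argument uses that $M_k$ contains all elements of $I$ of degree at most $k$.
This holds for a graded basis of $I$, for example for homogeneous generators;
compare \cite[Proposition~3.9]{BM}.}
They also gave an algorithm which replaces the $h_j$ by generators of
$\cI(K)$, so that every POP can be brought into this form. A new constraint
enters $M_k$ only when $k$ reaches its degree. It is therefore natural to ask
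how small a better algorithm could make these degrees.

For equations of degree at most $d$, Neuhaus \cite{Neu} bounded the degrees of
generators of the real radical by $d^{2^{O(n^2)}}$; see \cite{SYZ} for later
algorithms. If the number of quadratic equations may grow with $n$, a doubly
exponential lower bound can be deduced from the prime ideals of McCullough and
Peeva \cite{MP}, which rest on the examples of Mayr and Meyer \cite{MM} and
Koh \cite{Koh}. That phenomenon is already present over $\C$.

For a fixed number of quadratic equations, the known results point the other
way. Over $\C$, the minimal primes are generated in degrees bounded
independently of $n$, by the work of Ananyan and Hochster \cite{AH} on
Stillman's conjecture. Over $\R$, the Betti numbers of the zero set are bounded
by a polynomial in $n$ (Barvinok \cite{Bar}), and a point in each connected
component can be found in polynomial time (Grigoriev and Pasechnik \cite{GP}).
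We know of no earlier example in this class for which the generators of the
real radical have unbounded degree.

In this paper we construct three real quadratic forms whose real radical needs
a generator of degree at least $2^{2^{cn^{1/3}}}$ (Theorem~\ref{three}).
For two quadratic equations, degree two always suffices (Theorem~\ref{two}).
Thus the worst case jumps from a constant to a double exponential when the
third equation is added. The lower bound is not tied to the assumption
$\cI(K)=I$. It applies to Marshall's assumption, and to any additional
equalities or inequalities in the same variables which make all $M_k$ closed
(Corollary~\ref{duality}). We do not claim that the three forms can be taken
rational. With four equations we give an explicit example with integer
coefficients (Theorem~\ref{four}).

Several ideas in the proof come from earlier work. Turning syzygies into
equations which are linear in new variables is the idea behind \cite{MP}.
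McCullough \cite{McC} used monomials in two auxiliary variables to compress
Koh's ideals into three forms, whose degree grows with $n$; our formula
\eqref{Y} is a variant of that device. The study of real quadrics through the
eigenvalues and eigenspaces of their linear combinations is due to Agrachev
\cite{Agr}; see \cite{DIK} for three quadrics. We also use the determinantal
representations of Plaumann and Vinzant \cite{PV}. The new step is to realize
a prescribed syzygy module at a non-real multiple point of the determinantal
curve of three quadrics, while forcing all their real zeros to lie over one
oval of that curve.

The main theorems are stated in Section 2, where we draw their consequence for
the duality of SDP. Section 3 contains their proofs. Section 4 treats integer
coefficients and algorithms for $\cI(K)$.

\section{Duality and the degrees of constraints}

For an integer $r\geq3$ we put
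\[
 D_r=2^{2^{r-1}}-2.
\]
The following two theorems are proved in Section 3.

\begin{theorem}\label{three}
For every $r\geq3$ there are real quadratic forms $h_0,h_1,h_2$ in $n=O(r^3)$
variables such that $I=\langle h_0,h_1,h_2\rangle$ and $\fp=\cI(\cV(I))$ have
the following properties.
\begin{enumerate}
\item $\C[x]I$ is a prime ideal of codimension three, and $\fp$ is prime.
\item The elements of $\fp$ of degree at most $D_r$ do not generate $\fp$,
not even modulo $\fp^2$.
\end{enumerate}
\end{theorem}

Adding unused variables gives the bound $2^{2^{cn^{1/3}}}$ for all large $n$.

\begin{theorem}\label{two}
If $h_1,h_2\in\R[x]$ have degree at most two, then
$\cI(\cV(\langle h_1,h_2\rangle))$ is generated by polynomials of degree at
most two.
\end{theorem}

The clause about $\fp^2$ in Theorem~\ref{three} lets us handle inequality
constraints as well.

\begin{corollary}\label{duality}
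Let $I$ be as in Theorem~\ref{three}, and let $K$ be $\cV(I)$ or its
intersection with the closed unit ball. Consider any finite system of
constraints of degree at most $D_r$ which defines $K$ in $\R^n$ and includes
$h_0=h_1=h_2=0$. Then $\cI(K)\not\subset M$. Moreover there is an objective
function $f$ such that, for all large $k$, the cone $M_k$ is not closed and
$(\cD_k)$ has value $0$ but no optimal solution.
\end{corollary}

\begin{proof}
Since $\cV(I)$ is a cone, $\cI(K)=\fp$ in both cases. Let $\fb$ be the ideal
generated by those constraint polynomials which lie in $\fp$. In a
representation of an element of $\fp\cap M$, each summand $a^2g_i$ is
nonnegative on $K$, and hence vanishes on $K$. As $\fp$ is prime, $g_i\in\fb$
or $a\in\fp$. Thus $\fp\cap M\subset\fb+\fp^2$, and Theorem~\ref{three}
provides $f\in\fp\setminus M$.

The rest is a known argument; see \cite{Mar,Nie}. By the Real Nullstellensatz,
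$-f^{2s}\in M$ for some $s\geq1$. For each $\varepsilon>0$ there is $C>0$ such
that the univariate polynomial $\varepsilon+T+CT^{2s}$ is nonnegative, hence a
sum of squares. Therefore
\[
 f+\varepsilon=(\varepsilon+f+Cf^{2s})+C(-f^{2s})\in M_k
\]
for all $k$ above a bound independent of $\varepsilon$. On the other hand
$f\notin M_k$, and $f-q\in M_k$ implies $q\leq0$ because $f$ vanishes on the
nonempty set $K$.
\end{proof}

\begin{remark}
The corollary concerns closedness and attainment, which are among the
conclusions of \cite[Proposition~2.1 and Theorem~2.5]{STW}. It does not assert a
gap between the two optimal values. If a ball constraint is present, there is
no such gap, by a theorem of Josz and Henrion \cite{JH}.
\end{remark}

\section{Real ideals and quadratic equations}

We use complex vectors $z$ as real unknowns $(\Rep z,\Imp z)$. A complex
polynomial in these unknowns is a polynomial in two independent sets of
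variables $z,\tilde z$, and the real points are those with $\tilde z=\bar z$.
The complex polynomials vanishing on $K$ form the ideal $\C[x]\cI(K)$.
The conjugate transpose is denoted by $*$.

\begin{example}\label{one}
Let $h$ be a real quadratic form. If $h$ is semidefinite, its zero set is a
linear subspace. If $h$ is indefinite, it is either a product of two independent
real linear forms, or irreducible with a simple real zero. In both of these
cases $\cI(\cV(\langle h\rangle))=\langle h\rangle$; for the second one use the
simple point criterion \cite[Theorem~3.11]{STW}.
\end{example}

We start from the following theorem of Koh \cite{Koh}, in the form used in
\cite{MP}. For each $r$ there is an ideal generated by $22r-3$ quadratic forms
and one linear form in $22r-1$ variables over $\Q$ which has a minimal first
syzygy of degree at least $2^{2^{r-1}}$. From now on $r\geq3$ is fixed and
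\[
 N=22r-2,\qquad d=N+2,\qquad \xi=(\xi_1,\ldots,\xi_N)^T.
\]

\begin{lemma}\label{koh}
There are integer matrices $Y_1,\ldots,Y_N$ of size $N'\times N$, where
$N'=O(N^2)$, such that the module
\[
 \cS=\{a\in\C[\xi]^{N'}\mid a^TY_l\xi=0\ \text{ for } l=1,\ldots,N\}
\]
is not generated by vectors of degree less than $D_r$. The nonzero entries of
all the $Y_l$ together occupy $O(N^2)$ positions.
\end{lemma}

\begin{proof}
We divide Koh's ideal and its ring by the linear form. This removes only
minimal first syzygies of degree three. We obtain integer quadratic forms
$\varphi_1,\ldots,\varphi_s$ in $\xi$, with $s<N$, whose syzygies
$\{c\mid\sum_ic_i\varphi_i=0\}$ are not generated by vectors $c$ of degree less
than $D_r$.

Let $a$ consist of $c_1,\ldots,c_s$ and the entries above the diagonal of a
skew-symmetric $N\times N$ matrix $(c_{lj})$. Define $Y_l$ by
\[
 a^TY_l\xi=\sum_i c_i\frac{\partial\varphi_i}{\partial\xi_l}
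 +\sum_jc_{lj}\xi_j.
\]
Then $\sum_l\xi_l\,a^TY_l\xi=2\sum_ic_i\varphi_i$, so $a\mapsto c$ maps $\cS$
into the syzygy module. This map is onto, because the syzygies of
$\xi_1,\ldots,\xi_N$ are generated by the Koszul relations. The first assertion
follows. For the second, note that the row belonging to $c_{lj}$ is supported in
the columns $l$ and $j$.
\end{proof}

We combine these matrices into the rational function
\begin{equation}\label{Y}
 Y(t,\sigma)=\sum_{l=1}^N\frac{\sigma^{l+1}}{t^l}\,Y_l.
\end{equation}
It tends to zero along every line $\sigma=\mu t$, with a derivative depending on
$\mu$. The next lemma shows that $d$ such directions are enough to recover $\cS$.

\begin{lemma}\label{derivation}
Let $J$ be an ideal in $\C[\xi,\eta,X]$, where $\eta$ has $N'$ entries and $X$
denotes further variables. Let $\Psi(t,\sigma,\xi,\eta)=(\xi,\eta,\Psi')$, where
the entries of $\Psi'$ are polynomials of degree at most one in $(\xi,\eta)$
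with coefficients holomorphic near $(t,\sigma)=(0,0)$. Suppose the following.
\begin{enumerate}
\item[(a)] $a(\xi)^T\eta\in J$ for all $a\in\cS$.
\item[(b)] There are holomorphic germs $\sigma_j(t)=\mu_jt+O(t^2)$,
$j=1,\ldots,d$, with distinct $\mu_j$, such that $J$ vanishes at
$\Psi\bigl(t,\sigma_j(t),\xi,Y(t,\sigma_j(t))\xi\bigr)$ for all $j$, all
$\xi\in\C^N$ and all small $t\neq0$.
\end{enumerate}
Then the elements of $J$ of degree at most $D_r$ do not generate $J$ modulo $J^2$.
\end{lemma}

\begin{proof}
For a polynomial $p$ put $\hat p=p\circ\Psi$ and
\[
 \pi(p)=\hat p(0,0,\xi,0),\qquad \delta(p)=(\nabla_\eta\hat p)(0,0,\xi,0).
\]
Then $\pi$ is a ring homomorphism to $\C[\xi]$, and
\[
 \delta(p_1p_2)=\pi(p_1)\delta(p_2)+\pi(p_2)\delta(p_1),\qquad
 \deg\delta(p)<\deg p.
\]
Let $p\in J$. We have $Y(t,\sigma_j(t))=t\sum_l\mu_j^{l+1}Y_l+O(t^2)$. We expand
the identity in (b) in powers of $t$. The constant term gives $\pi(p)=0$, and
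the linear term gives
\[
 \frac{\partial\hat p}{\partial t}(0,0,\xi,0)
 +\mu_j\frac{\partial\hat p}{\partial\sigma}(0,0,\xi,0)
 +\sum_{l=1}^N\mu_j^{l+1}\,\delta(p)^TY_l\xi=0.
\]
This is a polynomial of degree at most $d-1$ in $\mu_j$, and it vanishes for $d$
distinct values. Hence all its coefficients vanish, and $\delta(p)\in\cS$.
Since $\delta(a^T\eta)=a$, condition (a) shows that $\delta(J)=\cS$.

From $\pi(J)=0$ we obtain $\delta(J^2)=0$ and $\delta(p'p)=\pi(p')\delta(p)$
for $p\in J$. So $\delta$ sends generators of $J$ modulo $J^2$ to generators of
$\cS$, and Lemma~\ref{koh} finishes the proof.
\end{proof}

Our three quadrics will be the coefficients of $\nu=(\nu_0,\nu_1,\nu_2)$ in a
form $z^*A(\nu)z+u^TU(\nu)u$. By a pencil we mean a matrix
$A(\nu)=\nu_0A_0+\nu_1A_1+\nu_2A_2$. We put $e=(1,0,0)$ and
\begin{equation}\label{chart}
 w=\nu_1+\I\,\nu_2,\qquad w'=\nu_1-\I\,\nu_2,\qquad
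 t=\nu_0/w',\qquad \sigma=w/w'.
\end{equation}
Then $(t,\sigma)$ is an affine chart of $\PP^2(\C)$ centered at the non-real
point $\omega=(0:1:\I)$. We first construct $U$, by perturbing a pencil whose
determinant defines $d$ concentric circles. All circles pass through $\omega$.

\begin{lemma}\label{U}
There is a real symmetric pencil $U$ of size $2d$ with $\det U_0\neq0$ such that
$U$ and $F=\det U/\det U_0$ satisfy the following.
\begin{enumerate}
\item[(i)] $F$ is irreducible over $\C$. At $\omega$ the curve $F=0$ has $d$
branches $\sigma=\mu_jt+O(t^2)$ with distinct $\mu_j$.
\item[(ii)] For each $\theta\in\R$ the polynomial
$F(\tau,\cos\theta,\sin\theta)$ has $2d$ distinct real roots, and the largest
one $\tau(\theta)$ is positive. We write
$\nu(\theta)=(\tau(\theta),\cos\theta,\sin\theta)$.
\item[(iii)] $U(\nu(\theta))$ has one negative eigenvalue, one zero eigenvalue
and $2d-2$ positive ones. The first two have eigenvectors $u_-(\theta)$ and
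$u_0(\theta)$ which are analytic in $\theta$, change sign under
$\theta\mapsto\theta+2\pi$, and satisfy $u_0^TU_0u_0=-1$.
\item[(iv)] $\rank U(\nu)\geq d$ for all $\nu\in\C^3\setminus\{0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E_j$ be the identity matrix of size $j$. Let $U_1$ and $U_2$ be block
diagonal with $d$ copies of
$\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ and of
$\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ respectively.
We first take $U_0$ to be $H=\diag(-E_2,2E_2,3E_2,\ldots,dE_2)$.
Then the roots in (ii) are $\pm1/j$, $j=1,\ldots,d$, and $\tau(\theta)=1$.
The first block of $U(\nu(\theta))$ has the eigenvalues $-2$ and $0$, with
eigenvectors
\[
 \bigl(-\sin\tfrac\theta2,\ \cos\tfrac\theta2\bigr)\quad\text{and}\quad
 \bigl(\cos\tfrac\theta2,\ \sin\tfrac\theta2\bigr).
\]
All other eigenvalues are at least $1$. No block of $U(\nu)$ vanishes for
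$\nu\neq0$. Thus (ii)--(iv) hold for $U_0=H$.

By compactness of the circle and of $\PP^2(\C)$, they continue to hold for all
real symmetric $U_0$ near $H$. Indeed, simple roots and simple eigenvalues vary
analytically, and the eigenvalue near $0$ equals $0$ because
$F(\nu(\theta))=0$. The unit eigenvectors close to those above inherit the
change of sign, and $u_0$ can then be rescaled.

It remains to obtain (i). Let $U_0$ be any complex symmetric matrix. After a
fixed complex congruence, $U$ becomes
\[
 \begin{pmatrix} wE_d+\nu_0S&\nu_0T\\ \nu_0T^T&w'E_d+\nu_0S'\end{pmatrix},
\]
where $S,S'$ are arbitrary symmetric matrices and $T$ is arbitrary. In the chart
\eqref{chart} the determinant is $\det(\sigma E_d+tS)$ plus terms of order
greater than $d$. So the assertion on the branches holds if $S$ has distinct
eigenvalues. This condition and the irreducibility of the determinant are
Zariski open in $U_0$, and the real symmetric matrices near $H$ are Zariski
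dense. Hence one complex example suffices.

Take $S=S'=\diag(1,\ldots,d)$, and let all entries of $T$ equal $\gamma\neq0$.
Put $\chi(w)=\prod_j(w+j)$ and $\psi(w)=\sum_j(w+j)^{-1}$. For $\nu_0=1$ the
determinant is
\begin{equation}\label{fibre}
 \chi(w)\chi(w')\bigl(1-\gamma^2\psi(w)\psi(w')\bigr).
\end{equation}
The map $\psi\colon\PP^1\to\PP^1$ has degree $d$, and its zeros and poles are
simple. So for general $\gamma$ the maps $\psi$ and $1/(\gamma^2\psi)$ have no
common critical value. Then \eqref{fibre} defines a smooth curve of bidegree
$(d,d)$ in $\PP^1\times\PP^1$. Such a curve is connected, hence irreducible.
Since \eqref{fibre} has total degree $2d$, the homogeneous determinant is
irreducible as well.
\end{proof}

Next we construct a definite pencil which degenerates along the same oval
$\nu(\theta)$. Let $G,\Delta$ be real forms in $\nu$ of degrees $2d$ and $2d-1$
with $G(e)=\Delta(e)=1$. We say that $\Delta$ strictly interlaces $G$ if, for
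every $\theta$, the polynomial $G(\tau,\cos\theta,\sin\theta)$ has $2d$ distinct
real roots, and $\Delta(\tau,\cos\theta,\sin\theta)$ has a root strictly between
any two consecutive ones. This is an open condition on such pairs.

\begin{lemma}[Plaumann and Vinzant]\label{PV}
If $\Delta$ strictly interlaces $G$, there is a Hermitian pencil
\[
 W=\begin{pmatrix}\alpha&b^*\\ b&C\end{pmatrix}
\]
of size $2d$, with $C$ of size $2d-1$, such that $W(e)=E_{2d}$, $\det W=G$ and
$\det C=\Delta$.
\end{lemma}

\begin{proof}
Suppose first that the complex curve $G=0$ is smooth and meets $\Delta=0$
transversally. The two curves have no common real point. In this case
\cite[Construction~4.5 and Theorem~4.6]{PV} gives a Hermitian pencil $W$,
definite at $e$, whose determinant and $(1,1)$ cofactor are nonzero multiples of
$G$ and $\Delta$. We may assume $W(e)$ is positive definite. We pass to a
$W(e)$-orthonormal basis whose last $2d-1$ vectors span the same subspace as
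before. Then $W(e)=E_{2d}$, and both multiples become $1$.

In general we approximate $(G,\Delta)$ by pairs of this kind. The eigenvalues
of $-W_1$ and $-W_2$ are the roots of the approximating forms on the lines
$(\tau,1,0)$ and $(\tau,0,1)$. So these Hermitian matrices stay bounded, and a
limit point has the required properties.
\end{proof}

\begin{lemma}\label{A}
There is a Hermitian pencil $A$ of size $O(N^3)$, acting on vectors
$z=(\xi,\eta,\zeta)$, and a matrix $Z(t,\sigma)$ of rational functions with the
following properties.
\begin{enumerate}
\item[(i)] $Z$ is regular at $\omega$ and at every $\nu(\theta)$.
\item[(ii)] $A_0$ is positive definite, and $A(\nu(\theta))$ is positive
semidefinite for every $\theta$.
\item[(iii)] The kernel of $A(\nu(\theta))$ is given by $\eta=Y\xi$ and
$\zeta=Z\binom{\xi}{\eta}$, where $Y$ and $Z$ are evaluated at $\nu(\theta)$.
\end{enumerate}
\end{lemma}

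\begin{proof}
Write $v=(\xi,\eta)$ and define a matrix $B(\nu)$ by
\[
 B(\nu)v=w'\nu_0^{N+1}(\eta-Y\xi)
 =w'\nu_0^{N+1}\eta-\sum_{l=1}^Nw^{l+1}\nu_0^{N+1-l}Y_l\xi.
\]
Its entries are forms of degree $d$ vanishing at $e$. By Lemma~\ref{koh}, the
matrix $B^*B$ has $O(N^2)$ nonzero entries. Polarization gives, for real $\nu$,
\begin{equation}\label{polar}
 |B(\nu)v|^2=\sum_{\lambda\in\Lambda}P_\lambda(\nu)\,|\lambda(v)|^2.
\end{equation}
Here $\Lambda$ consists of all coordinates $v_i$, together with the linear forms
$v_i+v_j$ and $v_i+\I\,v_j$ for the nonzero positions $i<j$ of $B^*B$. The
$P_\lambda$ are real forms of degree $2d$ with $P_\lambda(e)=0$, and
$|\Lambda|=O(N^2)$.

By Lemma~\ref{U} (ii), the form $(2d)^{-1}\partial F/\partial\nu_0$ strictly
interlaces $F$. A small perturbation gives a form $\Delta$ which strictly
interlaces $F$ and satisfies $\Delta(\omega)\neq0$. For small $\varepsilon>0$
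it strictly interlaces every $F+\varepsilon P_\lambda$. Let $W_\lambda$, with
blocks $b_\lambda$ and $C_\lambda$, be the pencil which Lemma~\ref{PV} attaches
to the pair $(F+\varepsilon P_\lambda,\Delta)$.

We introduce $\zeta=(\zeta_\lambda)_{\lambda\in\Lambda}$ with
$\zeta_\lambda\in\C^{2d-1}$, and define $A$ and $Z$ by
\[
 z^*A(\nu)z=\sum_{\lambda}
 \binom{\lambda(v)}{\zeta_\lambda}^{\!*}W_\lambda(\nu)
 \binom{\lambda(v)}{\zeta_\lambda},\qquad
 (Zv)_\lambda=-C_\lambda^{-1}b_\lambda\,\lambda(v).
\]
The size of $A$ is $O(N^3)$, and
$z^*A_0z=\sum_\lambda|\lambda(v)|^2+|\zeta|^2$ is positive definite.
The entries of $Z$ are homogeneous of degree zero with denominator $\Delta$.
All roots of $\Delta(\tau,\cos\theta,\sin\theta)$ are less than $\tau(\theta)$.
Since $C_\lambda(e)=E_{2d-1}$, it follows that $C_\lambda(\nu(\theta))$ is
positive definite and $\Delta(\nu(\theta))>0$. This proves (i).

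At $\nu=\nu(\theta)$ we have $F=0$, so the Schur complement of $C_\lambda$ in
$W_\lambda$ is $\varepsilon P_\lambda/\Delta$. Completing squares and using
\eqref{polar}, we obtain
\[
 z^*A(\nu)z=\frac{\varepsilon}{\Delta}\,|B(\nu)v|^2
 +\sum_\lambda(\zeta-Zv)_\lambda^*\,C_\lambda\,(\zeta-Zv)_\lambda .
\]
As $w'\nu_0\neq0$ at $\nu(\theta)$, this gives (ii) and (iii).
\end{proof}

We now define three real quadratic forms in $(\Rep z,\Imp z,u)$, where
$u\in\R^{2d}$, by
\begin{equation}\label{h}
 h_i(z,u)=z^*A_iz+u^TU_iu,\qquad i=0,1,2.
\end{equation}
Let $K$ be their real zero set. We write the kernel of $A(\nu(\theta))$ as
$\{R(\theta)\xi\mid\xi\in\C^N\}$ according to Lemma~\ref{A} (iii). The matrix
$Q(\theta)=R(\theta)^*A_0R(\theta)$ is positive definite.

\begin{proposition}\label{K}
We have
\[
 K=\bigl\{(R(\theta)\xi,\ \rho\,u_0(\theta))\bigm|
 \theta,\rho\in\R,\ \xi\in\C^N,\ \xi^*Q(\theta)\xi=\rho^2\bigr\}.
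\]
\end{proposition}

\begin{proof}
Let $(z,u)\in K$. Since $u_-(2\pi)=-u_-(0)$, there is $\theta$ with
$u^Tu_-(\theta)=0$. For $\nu=\nu(\theta)$, both terms on the right of
\[
 0=\sum_i\nu_ih_i(z,u)=z^*A(\nu)z+u^TU(\nu)u
\]
are nonnegative. Hence both vanish, so $z=R(\theta)\xi$ and
$u=\rho\,u_0(\theta)$. The equation $h_0=0$ then reads
$\xi^*Q(\theta)\xi=\rho^2$.

Conversely, take a point $(z,u)$ of this form. The linear function
$\nu\mapsto\sum_i\nu_ih_i(z,u)$ vanishes at $e$ and at $\nu(\theta)$. We claim
that it vanishes at the derivative $\dot\nu(\theta)$. The nonnegative function
$\theta'\mapsto z^*A(\nu(\theta'))z$ is zero at $\theta$, so
$z^*A(\dot\nu)z=0$. Differentiating $U(\nu(\theta))u_0(\theta)=0$ and
multiplying by $u_0^T$ gives $u_0^TU(\dot\nu)u_0=0$. This proves the claim.
Since $e,\nu(\theta),\dot\nu(\theta)$ form a basis of $\R^3$, all $h_i$ vanish
at $(z,u)$.
\end{proof}

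\begin{proof}[Proof of Theorem~\ref{three}]
We take the forms \eqref{h}. They have $n=O(N^3)=O(r^3)$ variables.

(1) By Lemma~\ref{U} (iv), every nontrivial complex combination of the $h_i$ has
rank at least $d\geq7$. The locus in $\C^n$ where the three gradients are
dependent is the union of the kernels of these combinations, so its dimension is
at most $n-d+2\leq n-5$. Every component of the complex zero set has dimension
at least $n-3$. Hence $\C[x]I$ is a complete intersection of codimension three
which is regular in codimension one. Its quotient ring is a product of normal
domains \cite[Theorem~18.15]{Eis}. Being graded with $\C$ in degree zero, it is
a domain.

By Proposition~\ref{K} and $u_0(\theta+2\pi)=-u_0(\theta)$, the set
$K\setminus\{0\}$ is the image of the connected manifold
$\R\times(\C^N\setminus\{0\})$ under the real analytic map
\[
 (\theta,\xi)\mapsto
 \bigl(R(\theta)\xi,\ \sqrt{\xi^*Q(\theta)\xi}\;u_0(\theta)\bigr).
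\]
Analytic functions on a connected manifold form a domain, so $\fp$ is prime.

(2) We apply Lemma~\ref{derivation} to the ideal
$J=\C[x]\fp\subset\C[z,\tilde z,u]$ and to the map $\Psi$ given by
\[
 z=\Bigl(\xi,\ \eta,\ Z(t,\sigma)\tbinom{\xi}{\eta}\Bigr),\qquad
 \tilde z=0,\qquad u=0.
\]
Its coefficients are holomorphic near $(0,0)$ by Lemma~\ref{A} (i).
Condition (a) holds because, at each point of $K$, the vector $\eta$ is a linear
combination of the $Y_l\xi$.

To check (b), let $p\in J$ and fix $\theta$. By Proposition~\ref{K}, the
polynomial
\[
 p\bigl(R(\theta)\xi,\ \overline{R(\theta)}\,\tilde\xi,\ \rho\,u_0(\theta)\bigr)
\]
vanishes at the real zeros of the indefinite form $\xi^*Q(\theta)\xi-\rho^2$.
By Example~\ref{one} it is divisible by $\tilde\xi^TQ(\theta)\xi-\rho^2$.
Setting $\tilde\xi=0$ and $\rho=0$, we get $p(R(\theta)\xi,0,0)=0$ for all $\xi$.
Thus, for each $\xi$, the rational function
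$p\bigl(\Psi(t,\sigma,\xi,Y(t,\sigma)\xi)\bigr)$ is regular and zero at the
infinitely many points $\nu(\theta)$ of the irreducible curve $F=0$. It therefore
vanishes on this curve wherever it is defined. In particular it vanishes on the
$d$ branches at $\omega$ for small $t\neq0$, which is (b).

Generators of $\fp$ modulo $\fp^2$ also generate $J$ modulo $J^2$. So (2)
follows from Lemma~\ref{derivation}.
\end{proof}

We turn to two equations, where the argument uses only the classical geometry
of pencils of quadrics.

\begin{proof}[Proof of Theorem~\ref{two}]
We may assume that $h_1,h_2$ are quadratic forms. Indeed, homogenize them to
degree two with a variable $x_0$. If $p$ vanishes on the affine zero set, then
$x_0$ times the homogenization of $p$ vanishes on the resulting cone. So
generators for the cone give generators for the affine set on putting $x_0=1$.

Put $I=\langle h_1,h_2\rangle$ and $K=\cV(I)$. Note that the ideal of a union of
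two linear subspaces is generated in degree at most two, as one sees in
coordinates adapted to both.

\emph{Case 1: a nontrivial real combination of $h_1,h_2$ is semidefinite.}
Its zero set is a subspace, in which $K$ is defined by one form. We conclude by
Example~\ref{one}.

\emph{Case 2: Case 1 fails, and a nontrivial complex combination is a product
$l_1l_2$ of linear forms.} If the combination is not proportional to a real one,
its real and imaginary parts generate $I$. Then $K$ is the union of the two real
subspaces $l_1=0$ and $l_2=0$.

Otherwise we may assume $h_1=x_1x_2$. Then $\cI(K)=\fa_1\cap\fa_2$, where
$\fa_i$ is the real radical of $\langle x_i,h_2\rangle$. By Example~\ref{one},
$\fa_i$ is generated by linear forms or equals $\langle x_i,h_2\rangle$. If both
are linear we are done, so let $\fa_1=\langle x_1,h_2\rangle$. Since
$h_2\in\fa_2$,
\[
 \fa_1\cap\fa_2=\langle h_2\rangle+x_1(\fa_2:x_1).
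\]
For either type of $\fa_2$, the ideal $(\fa_2:x_1)$ is generated by $h_2$ and
polynomials of degree at most one. This settles Case 2.

\emph{Case 3: all nontrivial real combinations are indefinite, and all
nontrivial complex combinations have rank at least three.} We show that
$\cI(K)=I$. Here $n\geq4$, and $I$ defines a complete intersection $V$ of degree
four in $\PP^{n-1}(\C)$. It has no embedded components and is connected in
codimension one \cite[Chapter~18]{Eis}. It cannot contain a reduced quadric
hypersurface of a hyperplane, since otherwise a combination of $h_1,h_2$ would
vanish on that hyperplane and have rank at most two. This excludes components of
degree two, and also pairs of linear components meeting in codimension one.
Three possibilities remain:
\begin{enumerate}
\item[(i)] $V$ is the reduced union of a cubic and a linear component;
\item[(ii)] $V$ is reduced and irreducible;
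\item[(iii)] $V$ is a linear space with multiplicity four.
\end{enumerate}

In (i), both components are defined over $\R$ and have odd degree. A general real
plane therefore meets each of them in a simple real point, and $\cI(K)=I$ by the
simple point criterion.

For (ii) and (iii), recall that the image of $(h_1,h_2)\colon\R^n\to\R^2$ is a
convex cone (Dines \cite{Din}). It lies in no half-plane, so it is $\R^2$. Thus
$h_2$ takes both signs on the real projective quadric $h_1=0$, and hence on its
dense set $\Omega$ of smooth points. The manifold $\Omega$ is connected because
$\rank h_1\geq3$. In (iii), $h_2$ would be locally on $\Omega$ a unit times a
fourth power, and could not change sign. So (iii) does not occur. In (ii), the
zeros of $h_2$ disconnect $\Omega$, so they have codimension one in $\Omega$.
Hence $K$ has topological dimension $n-2=\dim I$, and $\cI(K)=I$ by
\cite[Theorem~3.12]{STW}.
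\end{proof}

\section{Integer coefficients and algorithms for the vanishing ideal}

Lemma~\ref{PV} gives no control over the field of definition of the forms
\eqref{h}. A fourth equation makes that lemma unnecessary, because it allows the
parameter $(t,\sigma)$ to range over a plane instead of a curve.

\begin{theorem}\label{four}
For every $r\geq3$ there are four polynomials of degree at most two in $O(r^4)$
variables, with integer coefficients, whose real radical is not generated in
degree at most $D_r$.
\end{theorem}

\begin{proof}
We take real unknowns $\lambda_1,\lambda_2,\rho$ and complex unknowns
$z_\alpha\in\C^{N+N'}$, for $\alpha\in\N^2$ with $|\alpha|\leq N+1$. We write
$z_0=(\xi,\eta)$. Let $V$ be the real vector formed by $\rho$ and all the
$z_\alpha$, and let $V_1,V_2$ be two further vectors of unknowns of the same
length. The four equations are
\begin{equation}\label{cs}
 |V|^2=1,\quad V^TV_1=\lambda_1,\quad V^TV_2=\lambda_2,\quad
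 |V_1|^2+|V_2|^2=\lambda_1^2+\lambda_2^2.
\end{equation}
They imply $\sum_i|V_i-\lambda_iV|^2=0$. So over $\R$ they are equivalent to
$|V|=1$ and $V_i=\lambda_iV$.

We restrict them to a rational subspace given by two groups of linear equations.
The first says that the $z_\alpha$-parts of $V_1$ and $V_2$ equal
$z_{\alpha+(1,0)}$ and $z_{\alpha+(0,1)}$ for $|\alpha|\leq N$. Together with
\eqref{cs} it means that $z_\alpha=\lambda^\alpha z_0$. Now put
$t=\lambda_1-\I$ and $\sigma=\lambda_2$. The vector
$t^N(\eta-Y(t,\sigma)\xi)$ is linear in $z_0$ and polynomial of degree at most
$N+1$ in $\lambda$. Hence it can be written as a linear function of the
$z_\alpha$ with Gaussian integer coefficients. The second group sets its real and
imaginary parts to zero. Since $t\neq0$ for real $\lambda$, it means that
$\eta=Y(t,\sigma)\xi$.

Let $K$ be the set of real solutions of all these equations, and let
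$J=\C[x]\cI(K)$. Condition (a) of Lemma~\ref{derivation} holds as before.
For fixed $\lambda\in\R^2$, the solutions are parametrized by an ellipsoid
$\xi^*Q\xi+\rho^2=1$. A polynomial vanishing on it is divisible by
$\tilde\xi^TQ\xi+\rho^2-1$, and so vanishes for $\tilde\xi=0$, $\rho=1$.
Define $\Psi$ by
\[
 \lambda=(t+\I,\sigma),\quad \rho=1,\quad z_\alpha=\lambda^\alpha(\xi,\eta),
 \quad \tilde z_\alpha=0,\quad V_i=\lambda_iV.
\]
Then $J$ vanishes at $\Psi(t,\sigma,\xi,Y(t,\sigma)\xi)$ for all real $\lambda$,
and hence for all complex $(t,\sigma)$ with $t\neq0$. Thus (b) holds with
$\sigma_j(t)=jt$, and $\cI(K)$ is not generated in degree at most $D_r$.

Finally we parametrize the subspace by an integer matrix. This turns
\eqref{cs} into four equations with integer coefficients in $O(N^4)$ variables.
Generators of their real radical, together with the linear equations, generate
$\cI(K)$. So they obey the same lower bound.
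\end{proof}

\begin{remark}
On the systems of Theorem~\ref{four}, Algorithm~4.2 of \cite{STW} must return a
polynomial of degree at least $2^{2^{cn^{1/4}}}$, for a constant $c>0$ and all
large $r$. The same is true of every other algorithm which returns generators of
$\cI(K)$, whether or not it uses cylindrical algebraic decomposition. By
\cite{GP}, sample points of the same sets can be computed in polynomial time.
\end{remark}

\begin{remark}
For any fixed number $m\geq3$ of real quadratic equations, Theorem~\ref{three}
and the bound of \cite{Neu} place the worst generating degree of the real radical
between $2^{2^{cn^{1/3}}}$ and $2^{2^{O(n^2)}}$. We have not determined the
correct power of $n$. Our results also leave open what can be achieved by
reformulations which introduce new variables.
\end{remark}

\end{document}
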